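# Generalisation Error Bounds for Averages of Perceptron Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Every ordering of a separable training sample leads the perceptron algorithm to a consistent classifier, and a large margin guarantees that each of these is sparse and generalises well. We determine the generalisation error of their *average*, the classifier used by the large scale Bayes point machine. For $m$ examples in the unit ball with margin $\gamma\le 1/\sqrt{19}$, $N$ random orderings and update threshold $\theta\in[0,1]$, the worst-case expected error is of order $\min\{N,1/\theta\}/(\gamma^2m)$, capped at one. For the classical rule $\theta=0$, the average over all orderings therefore has no sample complexity bound in terms of the margin. At a sufficiently small constant margin it can misclassify 99% of the distribution, although every classifier being averaged has error $O(1/m)$. For a fixed distribution its error tends to zero, but arbitrarily slowly. A constant threshold makes the average minimax optimal for every $N$. The upper bound rests on a PAC-Bayesian argument showing that the errors of a perceptron solution lie close to its decision boundary.

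## 1 Introduction

Graepel, Herbrich and Shawe-Taylor [6] read Novikoff's theorem [13] as a statement about sparsity. If data in the unit ball can be separated with margin $\gamma$, the perceptron returns an expansion in at most $d=\gamma^{-2}$ examples, whatever the permutation $\Pi$ in which it reads them. They deduce a generalisation error bound, and remark that different permutations may give exponentially many different solutions. They also bound the average of the errors over a set of sparse consistent classifiers. We ask about the *error of the average*: what happens if the solutions for different permutations are added up?

This is how the large scale Bayes point machine of Herbrich and Graepel [8, 9] approximates the centre of mass of version space, and there are good reasons to expect it to work. A single solution has the optimal error $O(d/m)$, in expectation [14] and with high probability [7]. A majority vote of solutions has at most twice their mean error. The centre of mass of a log-concave ensemble has at most $e$ times the mean error [5, 1]. Finally, the average is consistent with the sample. This distinguishes it from an average of perceptrons trained on disjoint subsamples [12], and from the average of the iterates of one run [4].

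We show that the expectation is false, and find exactly how much is lost. Suppose that the perceptron updates whenever the functional margin is at most $\theta$, and that $N$ solutions are averaged. For $d\ge19$ the largest possible expected error is

$$
\Theta\left(\min\left\{1,\ \frac dm\cdot\min\left\{N,\frac1\theta\right\}\right\}\right), \tag{1.1}
$$

with universal constants. Under the classical rule each further permutation can add as much error as the first, until the average is useless. With $\theta=1$ any number of permutations costs only a constant factor.

We know of no earlier analysis specific to this average. The best general result that applies for large $N$ is the margin bound of Larsen and Schalburg [11], which is tight over all classifiers of a given margin. It says nothing for $\theta=0$, and for $\theta>0$ its leading term is of order $d\ln(e\theta^2m/d)/(\theta^2m)$. Equation (1.1) removes the logarithm and one factor $1/\theta$, and shows that the other factor is necessary.

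Section 2 fixes the setting. Section 3 gives the upper bound in (1.1), and Section 4 the lower bound together with an average that is worse than guessing. Section 5 treats distributions that do not depend on the sample size. The longer proofs are collected in Section 7.

## 2 Preliminaries

Let $\phi$ map the inputs into the unit ball of a separable Hilbert space $\mathcal K$. We identify a labelled example $(x,y)$, $y\in\{-1,+1\}$, with the vector $z=y\phi(x)$. Every distribution $\mathsf P$ of $z$ can be realised with balanced labels, by drawing $y$ uniformly and setting $\phi(x)=yz$. For $d\ge1$, let $\mathcal P_d$ be the set of distributions on the unit ball for which some $u\in\mathcal K$ satisfies

$$
\|u\|^2\le d,\qquad \langle u,z\rangle\ge1\quad\text{almost surely}.
$$

These are the distributions with margin at least $d^{-1/2}$. The training sample $Z=(z_1,\dots,z_m)$ is drawn iid from $\mathsf P\in\mathcal P_d$. We write

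$$
R_\theta[w]=\mathsf P(\langle w,z\rangle\le\theta),
$$

so that $R[w]=R_0[w]$ is the *generalisation error*.

Given a *threshold* $\theta\in[0,1]$ and a permutation $\Pi$, the perceptron works as follows.

1. Set $w=0$.
2. Pass through the sample in the order $\Pi$, replacing $w$ by $w+z_i$ whenever $\langle w,z_i\rangle\le\theta$.
3. Repeat step 2 until a whole pass makes no update, and return $w_\Pi=w$.

The case $\theta=0$ is the algorithm of [6]. Positive thresholds are also classical [3].

For finite $N$, let $\operatorname{av}_\Pi$ denote the mean over $N$ independent uniform permutations, drawn independently of $Z$. For $N=\infty$ it denotes the mean over all $m!$ permutations. The *average* is either of

$$
\overline w=\operatorname{av}_\Pi w_\Pi
\qquad\text{or}\qquad
\overline w=\operatorname{av}_\Pi\frac{w_\Pi}{\|w_\Pi\|}.
$$

The second is the one used in [8]. **All our results hold for both.** Expectations are over the sample and the permutations, and $1/0=\infty$.

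A permuted iid sample is again iid. Every $w_\Pi$ therefore has the same law as the solution $w$ for the identity permutation. Let $I\subseteq\{1,\dots,m\}$ be the set of indices updated in that run, i.e. the support of its dual coefficient vector. The following facts are well known [13, 14].

**Lemma 1 (Sparsity lemma).** *A run makes at most $3d$ updates, and its output satisfies $d^{-1/2}\le\|w\|\le3\sqrt d$. Moreover $\mathsf E\,R_\theta[w]\le 3d/(m+1)$.*

*Proof.* After $t\ge1$ updates we have $t\le\langle u,w\rangle\le\sqrt d\,\|w\|$ and $\|w\|^2\le(1+2\theta)t\le3t$. This gives the first two claims.

Now run the algorithm on $m+1$ examples. If $z_i$ is never updated, deleting it leaves the output unchanged, and that output exceeds $\theta$ on $z_i$. Hence at most $3d$ of the $m+1$ leave-one-out solutions fail to exceed $\theta$ on the omitted example. Take expectations. □

## 3 Upper Bounds

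An average can be wrong where most of its terms are right, provided that the others are wrong by a large amount. We must therefore control both the mass and the depth of the errors of a single solution.

### 3.1 The Mass of the Errors

We start with a compression lemma in which the examples carry weights.

**Lemma 2 (Weighted compression lemma).** *Fix a measurable function $p:\mathcal K\to[0,1]$, and put $e_p(w)=\int \mathbf 1[\langle w,z\rangle\le\theta]\,p(z)\,d\mathsf P(z)$. Then*

$$
\mathsf E\left[(1+e_p(w))^{m-|I|}\prod_{i\in I}(1-p(z_i))\right]\le1 .
$$

For constant $p$ this is a form of the stable compression bound of Bousquet, Hanneke, Moran and Zhivotovskiy [2], which was applied to the perceptron in [7]. Take $p\equiv\frac12$ and use

$$
\ln(1+x)\ge\tfrac45x\qquad(0\le x\le\tfrac12). \tag{3.1}
$$

For $m\ge6d$ we have $m-|I|\ge m/2$, and so

$$
\mathsf E\exp\left(\frac m5R_\theta[w]-3d\ln2\right)\le1. \tag{3.2}
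$$

### 3.2 The Depth of the Errors

Define the *error depth* of $w$ by

$$
\Delta[w]=\int\left(-\frac{\langle w,z\rangle}{\|w\|}\right)_+d\mathsf P(z).
$$

Lemma 1 gives only $\mathsf E\,\Delta[w]=O(d/m)$. We gain a factor of the margin by letting the weight $p$ range over half-spaces. The half-spaces receive a Gaussian prior and a shifted Gaussian posterior, a device taken from Langford and Shawe-Taylor [10].

**Lemma 3 (Depth lemma).** *If $m\ge6d$, then*

$$
\mathsf E\exp\left(\frac m{10}\Delta[w]-18\sqrt d\right)\le1 .
$$

*In particular, $\mathsf E\,\Delta[w]\le180\sqrt d/m$.*

**Theorem 4 (Averaging bound).** *For all $\mathsf P\in\mathcal P_d$, $m\ge1$, $\theta\in[0,1]$ and $N\in\{1,2,\dots,\infty\}$,*

$$
\mathsf E\,R[\overline w]\le\frac dm\min\left\{3N,\ \frac{543}{\theta}\right\}.
$$

*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
R[\overline w]\le\frac1m\min\left\{N\left(11d+5\ln\frac2\delta\right),\ \frac{551d+35\sqrt d\,\ln(2/\delta)}{\theta}\right\}.
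$$

*Proof.* Wherever $\overline w$ errs, so does one of its terms. For finite $N$ this gives

$$
R[\overline w]\le N\operatorname{av}_\Pi R_\theta[w_\Pi]. \tag{3.3}
$$

Now let $\theta>0$. Put $v_\Pi=w_\Pi$ for the plain average and $v_\Pi=3\sqrt d\,w_\Pi/\|w_\Pi\|$ for the normalised one. In both cases $\|v_\Pi\|\le3\sqrt d$, and $v_\Pi$ is $w_\Pi$ multiplied by a factor of at least one. Hence

$$
(\theta-\langle v_\Pi,z\rangle)_+\le\theta\,\mathbf 1[\langle w_\Pi,z\rangle\le\theta]+3\sqrt d\left(-\frac{\langle w_\Pi,z\rangle}{\|w_\Pi\|}\right)_+ .
$$

If $\langle\overline w,z\rangle\le0$, the mean of the left side over the permutations is at least $\theta$. Integrating over $z$ gives

$$
R[\overline w]\le\operatorname{av}_\Pi R_\theta[w_\Pi]+\frac{3\sqrt d}{\theta}\operatorname{av}_\Pi\Delta[w_\Pi]. \tag{3.4}
$$

The bound $3Nd/m$ follows from (3.3) and Lemma 1. The other three bounds exceed one if $m<6d$, so assume $m\ge6d$. Then (3.4) and Lemmas 1 and 3 give $543d/(\theta m)$.

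By convexity of the exponential, (3.2) and Lemma 3 remain true when $R_\theta$ and $\Delta$ are replaced by their means over the permutations. By Markov's inequality, each of

$$
\operatorname{av}_\Pi R_\theta[w_\Pi]\le\frac{11d+5\ln(2/\delta)}m,
\qquad
\operatorname{av}_\Pi\Delta[w_\Pi]\le\frac{180\sqrt d+10\ln(2/\delta)}m
$$

fails with probability at most $\delta/2$. Substitute these in (3.3) and (3.4). □

For constant $\theta$ the expected error is $O(d/m)$ for every $N$, which is the minimax rate over $\mathcal P_d$ (see [7]).

The theorem also covers the classical rule for an integer-valued kernel with $k(x,x)\le\varsigma^2$. After rescaling to the unit ball, all inner products are multiples of $\varsigma^{-2}$, so the thresholds $0$ and $\varsigma^{-2}/2$ produce the same runs. The expected error is then $O(\varsigma^2d/m)$.

## 4 From Good Solutions to a Bad Average

We now arrange that every solution is barely right on a large set of examples and clearly wrong on a few of them. The difficulty is that a margin forces the examples of any large set to be positively correlated on average. An update on one of them thus raises the output on the others. We add an example $c$ whose updates cancel each such rise almost exactly, in every ordering.

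### 4.1 The Construction

Fix an integer $r\ge1$ and put

$$
\rho=\frac1{2(r+1)},\qquad\tau=1-\rho,\qquad h=\frac{\rho}{2\sqrt r},\qquad\Lambda=(2r+3)\sqrt{8r+11}.
$$

Take a finite or countable set of indices $l$, partitioned into *groups* $g$ of size $r$, and numbers $t_l\in(0,\frac12]$. For orthonormal vectors $e_0,e_1,e_2,(f_l)_l$ define the unit vectors

$$
\begin{aligned}
a_g&=\sqrt\tau\,e_2-\sqrt{\rho/r}\,\sum_{l\in g}f_l,\\
b_l&=\sqrt\tau\,e_0+\sqrt\rho\left(t_le_1+\sqrt{1-t_l^2}\,f_l\right),\\
c&=-\sqrt\tau\,e_0+\sqrt\rho\,e_1 .
\end{aligned}
$$

We call this family a *block*. The vector $u=(e_0+e_2)/\sqrt\tau+2e_1/\sqrt\rho$ has inner product at least one with every member, and

$$
\|u\|^2=\frac2\tau+\frac4\rho\le 8r+11 .
$$

Every distribution on $J$ mutually orthogonal blocks therefore belongs to $\mathcal P_{(8r+11)J}$.

**Lemma 5 (Cancellation lemma).** *Suppose that $\theta<\rho t_l$ for all $l$. Run the perceptron on any finite sequence of examples from one block, and let $w$ be the output. Then the run makes at most $2r+3$ updates. If the sequence contains $c$ and an example of type $a$, and $a_g$ is the first such example, the following also hold.*

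1. *Every $b_l$ absent from the sequence satisfies $\langle w,b_l\rangle\le t_l-h\,\mathbf 1[l\in g]$.*
2. *If the sequence contains an example of type $b$, then $w$ is correct on the whole block, except possibly on the $r$ vectors $b_l$ with $l\in g$.*

On a sample from orthogonal blocks the perceptron runs separately in each block. By Lemmas 1 and 5, the component of $w_\Pi$ in each block met by the sample has norm between $(8r+11)^{-1/2}$ and $2r+3$. The norms of any two solutions thus differ by a factor of at most $\Lambda$. Up to a common positive factor, either average gives the solutions weights in $[1,\Lambda]$.

Let $l\in g$, and suppose that the sample contains $a_g$ and the vector $c$ of the same block, but not $b_l$. Let $\widehat q_g$ be the fraction of the averaged permutations in which the first example of type $a$ from this block is $a_g$. By Lemma 5, a positive multiple of $\langle\overline w,b_l\rangle$ is at most $\Lambda t_l-h\widehat q_g$. Therefore

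$$
\widehat q_g>\frac{\Lambda}{h}\,t_l\quad\Longrightarrow\quad\langle\overline w,b_l\rangle<0. \tag{4.1}
$$

For $r=1$ we have $8r+11=19$, $\rho=\frac14$ and $\Lambda/h<176$.

### 4.2 Lower Bounds

Using about $d/19$ blocks with $r=1$ completes the proof of (1.1).

**Theorem 6 (Matching lower bound).** *There is a universal constant $c_0>0$ with the following property. For all $d\ge19$, $m\ge1$, $\theta\in[0,1]$ and $N\in\{1,2,\dots,\infty\}$, some $\mathsf P\in\mathcal P_d$, supported on finitely many unit vectors, satisfies*

$$
\mathsf E\,R[\overline w]\ge c_0\min\left\{1,\ \frac dm\min\left\{N,\frac1\theta\right\}\right\}.
$$

A single block with larger groups drives the error towards one, at a margin that is still independent of $m$.

**Theorem 7 (Worse than guessing).** *Let $\theta=0$ and $\varepsilon\in(0,\frac16)$. Put $L=\ln(1/\varepsilon)$ and $d=8\lceil2L/\varepsilon^2\rceil+11$. For every $m\ge L/\varepsilon$ there is a distribution $\mathsf P\in\mathcal P_d$ on unit vectors such that*

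1. *with probability at least $1-3e^{-\varepsilon m}$, all $m!$ permutations satisfy $R[w_\Pi]\le d/m$;*
2. *for every $N\ge8mL$, including $N=\infty$, we have $\mathsf E\,R[\overline w]\ge1-6\varepsilon$.*

*Proof.* Take one block with $r=\lceil2L/\varepsilon^2\rceil$, with $n=\lfloor\varepsilon m/L\rfloor$ groups, and with $t_l=h/(4m\Lambda)$ for all $l$. Note that $n\ge\varepsilon m/(2L)$. Assign the probabilities

$$
\mathsf P(c)=\varepsilon,\qquad
\mathsf P(a_g)=\frac\varepsilon n\ge\frac Lm,\qquad
\mathsf P(b_l)=\frac{1-2\varepsilon}{nr}\le\frac\varepsilon m .
$$

With probability at least $1-3e^{-\varepsilon m}$ the sample contains all three types. Lemma 5 then gives $R[w_\Pi]\le r\varepsilon/m\le d/m$ for every $\Pi$.

Now fix $l\in g$. Each of the following three events has probability at most $\varepsilon$: the sample misses $c$; it misses $a_g$; it contains $b_l$. Outside these events, a uniform permutation puts $a_g$ first among the examples of type $a$ with probability $q\ge1/m$.

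For $N=\infty$ we have $\widehat q_g=q$. For finite $N$, the Chernoff bound gives $\widehat q_g>q/2$ except with probability $e^{-Nq/8}\le\varepsilon$. Since $q/2>1/(4m)=\Lambda t_l/h$, (4.1) shows that $b_l$ is misclassified with probability at least $1-4\varepsilon$. Summing over $l$ gives $\mathsf E\,R[\overline w]\ge(1-2\varepsilon)(1-4\varepsilon)\ge1-6\varepsilon$. □

The errors of the average in Theorem 7 have strictly negative output, so they do not depend on a convention for ties. On the event in part 1, the majority vote of the same solutions has error at most $2d/m$.

## 5 The Case of a Fixed Distribution

The distributions of Section 4 depend on $m$. Some dependence is needed to keep the error bounded away from zero, but slow learning occurs without it.

**Theorem 8 (Slow convergence).** *Let $\theta=0$ and $N=\infty$.*

1. *For every $d$ and every $\mathsf P\in\mathcal P_d$, we have $\mathsf E\,R[\overline w]\to0$ as $m\to\infty$.*
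2. *For every sequence $\pi_1,\pi_2,\ldots\ge0$ with $\sum_j\pi_j\le1$, there is a single $\mathsf P\in\mathcal P_{19}$ such that*

$$
\mathsf E\,R[\overline w]\ge\frac{\pi_j-2^{-j}}{128}\qquad\text{for all }j\ge1\text{ and }2^j\le m<2^{j+1}.
$$

The choice $\pi_j=1/(j(j+1))$ gives one distribution on which a single perceptron has expected error $O(1/m)$, while the average has expected error $\Omega(1/\ln^2m)$ at all large sample sizes. By concentrating $(\pi_j)$ on a sparse set of indices, the expected error can be made to exceed any prescribed null sequence infinitely often.

## 6 Conclusion

The guarantee that a margin gives to every perceptron solution does not pass to their average. In the worst case, averaging $N$ solutions multiplies the error by $\min\{N,1/\theta\}$, up to constants. A constant threshold removes the loss while increasing Novikoff's bound on the number of updates by at most a factor of three.

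Our lower bounds use near ties, and they make no claim about typical data. We have not optimised the constants or the dependence on $\delta$. For $d<2$ any two examples have positive inner product, so the average makes no errors. The exact value of $d$ between 2 and 19 at which the classical average ceases to learn uniformly remains open.

## 7 Proofs

### 7.1 Proof of Lemma 2

Introduce a blank symbol $\perp$ which the perceptron skips, and define the probability measure

$$
\mathsf Q=(1-p)\,\mathsf P+\Big(\int p\,d\mathsf P\Big)\delta_\perp .
$$

Fix a nonempty $S\subseteq\{1,\dots,m\}$ and examples $z_S=(z_i)_{i\in S}$. Consider the run on the sequence that has these examples at the positions $S$ and blanks elsewhere. Call $z_S$ *admissible* if this run updates every position of $S$, and write $w(z_S)$ for its output. For $j\notin S$, let $F_j=F_j(z_S)$ be the set of $z\in\mathcal K$ such that $\langle w',z\rangle\le\theta$ for some weight vector $w'$ with which the run visits position $j$.

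By induction on the steps of the algorithm, a full sequence has update set $I=S$ if and only if $z_S$ is admissible and $z_j\notin F_j$ for all $j\notin S$. In that case its output is $w(z_S)$.

The last pass visits every position with the final weight vector, so $F_j\supseteq\{z:\langle w(z_S),z\rangle\le\theta\}$. Writing $e_p=e_p(w(z_S))$, we obtain

$$
1-\mathsf Q(F_j)=1-\mathsf P(F_j)+\int_{F_j}p\,d\mathsf P\ \ge\ 1-\mathsf P(F_j)+e_p\ \ge\ (1+e_p)(1-\mathsf P(F_j)).
$$

The events $\{I=S\}$ are disjoint. With all integrals taken over admissible $z_S$, it follows that

$$
\begin{aligned}
1&\ge\sum_S\mathsf Q^m(I=S)
=\sum_S\int\prod_{i\in S}(1-p(z_i))\prod_{j\notin S}(1-\mathsf Q(F_j))\,d\mathsf P^{|S|}(z_S)\\
&\ge\sum_S\int(1+e_p)^{m-|S|}\prod_{i\in S}(1-p(z_i))\prod_{j\notin S}(1-\mathsf P(F_j))\,d\mathsf P^{|S|}(z_S).
\end{aligned}
$$

Under $\mathsf P^m$ the set $I$ is never empty, so the last sum is the expectation in the lemma. □

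### 7.2 Proof of Lemma 3

Write $\widehat w=w/\|w\|$ and $T_s=\mathsf P(\langle\widehat w,z\rangle\le-s)$, so that $\Delta[w]=\int_0^1T_s\,ds$. Fix $s\in(0,1]$ and put

$$
\sigma^2=\frac{s^2}{8\ln(1+ds^2)} .
$$

Choose an orthonormal basis of $\mathcal K$. For $x\in\mathcal K$, let $\mu_x$ be the law of a sequence $v$ with independent coordinates $v_n\sim\mathcal N(x_n,\sigma^2)$. Define $\langle v,z\rangle$ as the upper limit of the partial sums of $\sum_nv_nz_n$. This is jointly measurable, and under $\mu_x$ it has law $\mathcal N(\langle x,z\rangle,\sigma^2\|z\|^2)$. Also

$$
\mathrm{KL}(\mu_{\widehat w}\,\|\,\mu_0)=\frac1{2\sigma^2}=\frac{4\ln(1+ds^2)}{s^2}.
$$

Set $p_v(z)=\frac12\mathbf 1[\langle v,z\rangle\le-s/2]$ and

$$
Y(v,Z)=(m-|I|)\ln(1+e_{p_v}(w))+\sum_{i\in I}\ln(1-p_v(z_i)).
$$

Lemma 2 gives $\mathsf E\,e^{Y(v,Z)}\le1$ for every fixed $v$. Integrate over $\mu_0$ and apply the change of measure inequality $\ln\int e^Yd\mu_0\ge\int Y\,d\mu-\mathrm{KL}(\mu\|\mu_0)$ with $\mu=\mu_{\widehat w}$. This yields

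$$
\mathsf E\exp\left(\int Y\,d\mu_{\widehat w}-\frac{4\ln(1+ds^2)}{s^2}\right)\le1. \tag{7.1}
$$

We bound the two parts of $Y$. If $\langle\widehat w,z\rangle\le-s$, then $\langle w,z\rangle\le\theta$, and $p_v(z)=\frac12$ with $\mu_{\widehat w}$-probability at least $\frac12$. Hence $\int e_{p_v}(w)\,d\mu_{\widehat w}\ge T_s/4$. By (3.1) and $m-|I|\ge m/2$, the first part of $Y$ has mean at least $mT_s/10$.

Every training example has $\langle\widehat w,z_i\rangle>0$. Therefore $p_v(z_i)=\frac12$ with probability at most $e^{-s^2/(8\sigma^2)}=1/(1+ds^2)$. Since $|I|\le3d$ and $\ln2<1$, the second part of $Y$ has mean at least $-3d/(1+ds^2)$.

Thus (7.1) implies

$$
\mathsf E\exp\left(\frac m{10}T_s-G(s)\right)\le1,
\qquad
G(s)=\frac{3d}{1+ds^2}+\frac{4\ln(1+ds^2)}{s^2}.
$$

The substitution $x=s\sqrt d$ gives $\int_0^\infty G(s)\,ds=(\frac{3\pi}2+4\pi)\sqrt d<18\sqrt d$. Jensen's inequality for the uniform measure on $s\in(0,1]$ now proves the first claim. A second application, over the sample, proves the second. □

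### 7.3 Proof of Lemma 5

All examples are unit vectors, and for $l\ne l'$ and $g\ne g'$ we have

$$
\langle b_l,c\rangle=-\tau+\rho t_l,\qquad
\langle b_l,b_{l'}\rangle=\tau+\rho t_lt_{l'},\qquad
\langle a_g,a_{g'}\rangle=\tau,\qquad
\langle a_g,c\rangle=0 .
$$

Furthermore $\langle a_g,b_l\rangle=-h_l\mathbf 1[l\in g]$, where $h_l=\rho\sqrt{(1-t_l^2)/r}\in[h,\rho]$. Note that $\theta<\rho\le\frac14$. During the run, let $w$ be the current vector, and let $B$ and $C$ count the updates of type $b$ and on $c$.

*Updates on $c$.* If $C\ge\max\{1,B\}$, then $\langle w,c\rangle\ge C-\tau B\ge\rho C>\theta$, and $c$ is not updated. At all times, therefore,

$$
C\le\max\{1,B\}. \tag{7.2}
$$

*Updates of type $b$.* Suppose that $B\ge1$, so that $C\le B$. The updates of types $b$ and $c$ together contribute to $\langle w,b_l\rangle$ at least

$$
\tau(B-C)+\rho t_lC\ \ge\ \rho t_lB\ >\ \theta. \tag{7.3}
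$$

If $b_l$ itself has been updated, this lower bound increases by $\rho$, because $\langle b_l,b_l\rangle=\tau+\rho$. Suppose also that at most one update of type $a$ has been made. A further update on $b_l$ then requires that such an update has occurred, that $l$ belongs to its group, and that $b_l$ has not been updated before. So $B\le r+1$ until a second update of type $a$.

*Updates of type $a$.* Before any such update, $w$ has nonpositive inner product with every example of type $a$. The first one in the sequence, $a_g$, is therefore updated. From then until a second update of this type, every group $g'$ satisfies

$$
\langle w,a_{g'}\rangle\ge\tau-\rho B\ge\tfrac34-\tfrac12>\theta. \tag{7.4}
$$

Hence a second update never occurs. It follows that $B,C\le r+1$ throughout, and there are at most $2r+3$ updates.

*The final vector.* Suppose that $c$ is in the sequence. At termination, since $t_l\le\frac12$,

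$$
0<\langle w,c\rangle\le C-\left(\tau-\frac\rho2\right)B=C-B+\frac32\rho B\le C-B+\frac34 .
$$

As $B$ and $C$ are integers, $C\ge B$. For $b_l$ absent from the sequence this gives

$$
\langle w,b_l\rangle\le\tau(B-C)+\rho t_l(B+C)-h\mathbf 1[l\in g]\le t_l-h\mathbf 1[l\in g],
$$

which is claim 1.

If $B=0$ at termination, then $\langle w,b_l\rangle\le0$ for all $l$, so the sequence contains no example of type $b$. Under the assumption of claim 2 we therefore have $B\ge1$. The output is then correct on all $b_l$ with $l\notin g$ by (7.3), on all examples of type $a$ by (7.4), and on $c$ by termination. □

### 7.4 Proof of Theorem 6

Put

$$
J=\left\lfloor\frac d{19}\right\rfloor,\qquad
n=\left\lfloor\min\left\{N,\ \frac1{13000\,\theta},\ \frac m{4J}\right\}\right\rfloor .
$$

*The case $n\ge1$.* Take $J$ orthogonal blocks with $r=1$, each with $n$ indices and with $t_l=1/(3000n)$. Groups are singletons, so we write $a_l$ and $\widehat q_l$. We have $\theta<1/(12000n)=\rho t_l$, so Lemma 5 applies. Give each $a_l$ and each $b_l$ probability $1/m$. This uses mass $2nJ/m\le\frac12$. Divide the rest equally among the $J$ vectors $c$. The resulting distribution lies in $\mathcal P_d$.

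Fix a block and an index $l$ in it. We use

$$
1-x\ge4^{-x}\qquad(0\le x\le\tfrac12). \tag{7.5}
$$

Since $m\ge4$, the probability that $a_l$ occurs exactly once and $b_l$ does not occur is $(1-2/m)^{m-1}\ge\frac1{16}$.

Condition on this event. The other $m-1$ examples are iid, with the remaining probabilities multiplied by $(1-2/m)^{-1}\in[1,2]$. The expected number of them that are of type $a$ and lie in this block is less than $2n$. By Markov's inequality there are $8n$ or more with probability at most $\frac14$. The vector $c$ of this block is missed with probability at most $e^{-(m-1)/(2J)}\le e^{-3/2}<\frac14$.

With probability at least $\frac1{32}$, therefore, the sample contains $a_l$ and $c$, misses $b_l$, and has at most $8n$ examples of type $a$ in this block. For such a sample, a uniform permutation puts $a_l$ first among them with probability $q\ge1/(8n)$.

If $N=\infty$, then $\widehat q_l=q$. Otherwise $N\widehat q_l$ is binomial with mean $Nq\ge\frac18$, and the Paley–Zygmund inequality gives

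$$
\Pr\left(\widehat q_l>\frac q2\right)\ge\frac14\cdot\frac{(Nq)^2}{Nq+(Nq)^2}\ge\frac1{36}.
$$

Since $q/2\ge1/(16n)>176\,t_l$, (4.1) shows that $b_l$ is misclassified with probability at least $1/1152$. Summing over all blocks and indices,

$$
\mathsf E\,R[\overline w]\ge\frac{nJ}{1152\,m}.
$$

Now $n$ is at least half the minimum that defines it, and $J\ge d/38$. This proves the claim in the present case.

*The case $n=0$.* Here $\theta>1/13000$ or $m<4J<d$. In either situation it suffices to prove a lower bound of order $\min\{1,d/m\}$, for which we use the standard example. Let $M=\min\{\lfloor d\rfloor-1,m\}$. Take $M+1$ orthonormal vectors, give $M$ of them probability $1/(2m)$ each, and put the remaining mass on the last. This distribution lies in $\mathcal P_d$.

Each of the first $M$ vectors is absent from the sample with probability at least $\frac12$. It is then orthogonal to $\overline w$ and counts as an error. Hence

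$$
\mathsf E\,R[\overline w]\ge \frac M{4m}\ge\frac15\min\left\{1,\frac dm\right\}. \qquad\square
$$

### 7.5 Proof of Theorem 8

*Part 1.* Let $z_1,z_2,\dots$ be an infinite iid sequence, and let $w_m$ be the solution for its first $m$ terms in their given order. Consider the perceptron each of whose passes runs through the whole infinite sequence. The argument of Lemma 1 bounds its total number of updates by $3d$. Every pass thus has a well-defined final vector, and the process stops with some $w_\infty$.

Once $m$ is at least the largest updated index, $w_m=w_\infty$. Fatou's lemma and Lemma 1 give $R[w_\infty]=0$ almost surely.

For $m\le\infty$, let $v_m$ be $w_m$ or $w_m/\|w_m\|$, according to the average considered. By Fubini's theorem, for $\mathsf P$-almost every $z$ we have $\langle v_\infty,z\rangle>0$ almost surely, and hence $\mathsf E\langle v_\infty,z\rangle>0$. Fix such a $z$.

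Let $\mathcal E_m$ be the $\sigma$-field of events invariant under permutations of the first $m$ examples. For sample size $m$,

$$
\langle\overline w,z\rangle=\mathsf E[\langle v_m,z\rangle\mid\mathcal E_m].
$$

Bounded convergence gives $\mathsf E|\langle v_m-v_\infty,z\rangle|\to0$. The reverse martingale theorem and the Hewitt–Savage zero–one law give

$$
\mathsf E[\langle v_\infty,z\rangle\mid\mathcal E_m]\to\mathsf E\langle v_\infty,z\rangle\quad\text{almost surely}.
$$

So $\langle\overline w,z\rangle$ converges in probability to a positive number, and the probability that $z$ is misclassified tends to zero. Integrating over $z$ proves the claim.

*Part 2.* Take one block with $r=1$. For every $j\ge1$ introduce $n_j=\lfloor2^j\pi_j\rfloor$ indices $l$ of *level* $j$, with

$$
\mathsf P(a_l)=\mathsf P(b_l)=x_j=2^{-j-2},\qquad t_l=\frac{2^{-j}}{400}.
$$

These have total mass at most $\frac12$. Put the rest on $c$. The distribution lies in $\mathcal P_{19}$, and Lemma 5 applies because $\theta=0$.

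Let $2^j\le m<2^{j+1}$, so that $\frac14\le mx_j<\frac12$, and fix an index $l$ of level $j$. By (7.5), the probability that $a_l$ occurs exactly once and $b_l$ does not occur is

$$
mx_j(1-2x_j)^{m-1}\ge\frac1{16}.
$$

Given this event, $c$ occurs among the other $m-1\ge1$ examples with probability at least $\frac12$. In that case

$$
\widehat q_l\ge \frac1m>2^{-j-1}=200\,t_l,
$$

and $b_l$ is misclassified by (4.1). Summing over the indices of level $j$,

$$
\mathsf E\,R[\overline w]\ge\frac{n_jx_j}{32}\ge\frac{\pi_j-2^{-j}}{128}. \qquad\square
$$
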